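# The exact number of nested limits for split equality fixed point problems with priorities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the split equality fixed point problem with $m$ coupling equations that may be inconsistent, so that their residuals are minimized in order of priority. The spaces are $p$-uniformly convex and uniformly smooth, the mappings are relatively nonexpansive and known only through their values, and a solution is assumed to exist. If the first space has dimension at least $m+2$, exactly $m+1$ nested limits are needed in the worst case. An inertial hybrid algorithm attains this number with strong convergence. No method solves all instances with $m$ limits, even with weak limits, or with randomization and success probability above $2/3$. In particular, no iterative method always converges to a solution for one possibly inconsistent equation in $\mathbb R^3$. For $m$ convex 1-Lipschitz objectives over the fixed point set of a nonexpansive mapping of $\mathbb R^d$ into the unit cube, with values available to any prescribed accuracy, the exact number is $\min\{m+1,d\}$. Applications to convex bilevel optimization and best approximation pairs are given.

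**Keywords:** split equality problem; hierarchical optimization; inertial hybrid method; solvability complexity index; Banach space

**Mathematics Subject Classification:** 47H09, 47J25, 90C25, 03E15

## 1. Introduction

Let $E_1,E_2,E_3$ be real Banach spaces, let $C\subset E_1$ and $Q\subset E_2$ be closed convex sets, and let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded linear operators. Moudafi's split equality problem (SEP) [12] asks for

$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$

Wang, Shi and Guo [18] proved strong convergence of an inertial hybrid method for (1.1) in $p$-uniformly convex and uniformly smooth spaces. In Hilbert spaces they also treated the case where $C=F(K)$ and $Q=F(L)$ are fixed point sets. With $U=K\times L$ and $G=[A,-B]$, the central step of their method is

$$u_n=w_n+\alpha_n(w_n-w_{n-1}),\qquad z_n=P_{F(U)}(u_n-\rho_nG^*Gu_n). \tag{1.2}$$

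When only values of $U$ are available, the projection $P_{F(U)}$ is itself the limit of an iteration, so (1.2) contains two nested limits. Under the consistency assumption of [18], the inner limit can be removed (see [2] and Remark 3.8). We ask whether it can be removed without that assumption.

More generally, let $G_j=[A_j,-B_j]$, $1\le j\le m$, describe equations listed in decreasing order of priority, and put

$$\Gamma_0=F(K)\times F(L),\qquad \Gamma_j=\operatorname*{argmin}_{w\in\Gamma_{j-1}}\|G_jw\|\quad(1\le j\le m). \tag{1.3}$$

The task is to find a point of $\Gamma_m$. If the equations have a common solution in $\Gamma_0$, this is the usual split equality fixed point problem.

Hierarchical problems are classically approached by viscosity selection [1]. For a variational inequality over a fixed point set, Moudafi and Maingé [13] constructed a two-parameter net and obtained a solution as an iterated limit. Cianciaruso et al. [8] showed that the joint limit of this net need not exist. Cabot [5] obtained convergence of a single proximal sequence under conditions linking its parameters to the data. For smooth convex bilevel problems in $\mathbb R^d$ with bounded solution set, Solodov [17] proved that the distance from the iterates to that set tends to zero.

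On the negative side, Zhang et al. [19] excluded uniform finite-step guarantees on the upper-level value for zero-respecting first-order methods. Bolte et al. [4] proved hardness results for bilevel programs whose lower level depends on the upper variable. Neumann [15] determined the computational strength of finding and projecting onto fixed points of nonexpansive mappings, which corresponds to $m=0$. These results leave open whether some sufficiently adaptive iteration converges on every instance of (1.3).

The least number of nested limits needed to solve a problem is its *solvability complexity index*, introduced by Hansen [10]; see also [3]. We determine it.

- In the spaces of [18], for relatively nonexpansive $K,L$ with $\Gamma_m\ne\emptyset$ and $\dim E_1\ge m+2$, the worst-case index of (1.3) is $m+1$ (Theorems 3.3 and 3.7). The lower bound allows exact evaluations, weak limits and randomization.
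- For bounded problems in $\mathbb R^d$ with general convex Lipschitz objectives and evaluations of prescribed accuracy, the index is $\min\{m+1,d\}$ (Theorem 3.10).
- In Hilbert spaces with $\dim E_1\ge m+2$, access to the projection in (1.2) saves exactly one limit (Theorem 4.1).

The upper bound $m+1$ combines known techniques [1, 7, 18]. The link between nested limits and the Borel hierarchy is classical, and Colbrook [9] used it for spectral problems. The new parts are the matching lower bound and the saturation at the dimension. The former rests on Lemma 3.5, which shows that one linear minimization over a convex set can realize a full step of the Borel hierarchy.

Section 2 fixes the computational model. Section 3 contains the algorithm and the main theorems. Applications follow in Section 4 and examples in Section 5.

## 2. Preliminaries

Let $E$ be $p$-uniformly convex and uniformly smooth, with $p\ge2$ and $1/p+1/q=1$. The duality mapping $J_p$ is the derivative of $\|\cdot\|^p/p$, and its inverse is the duality mapping $J_q^*$ of $E^*$. Both are uniformly continuous on bounded sets. The Bregman distance

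$$\Delta_p(x,y)=\tfrac1p\|x\|^p-\tfrac1p\|y\|^p-\langle J_py,x-y\rangle$$

satisfies, for some $\tau>0$ (see [16, 18]),

$$\Delta_p(x,y)+\Delta_p(y,z)-\Delta_p(x,z)=\langle J_pz-J_py,x-y\rangle, \tag{2.1}$$

$$\tau\|x-y\|^p\le\Delta_p(x,y)\le\langle J_px-J_py,x-y\rangle. \tag{2.2}$$

For a nonempty closed convex set $D$, the Bregman projection $\Pi_Dx$ minimizes $\Delta_p(\cdot,x)$ on $D$. It is the unique $z\in D$ with $\langle J_px-J_pz,u-z\rangle\le0$ for all $u\in D$. In Hilbert spaces we always take $p=2$, and then $\Pi_D$ is the metric projection $P_D$.

**Definition 2.1.** A mapping $U:E\to E$ is *relatively nonexpansive* if

1. $F(U)\ne\emptyset$;
2. $\Delta_p(z,Ux)\le\Delta_p(z,x)$ for $z\in F(U)$ and $x\in E$;
3. $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$ imply $x\in F(U)$.

In this case $F(U)=\bigcap_x\{z:\Delta_p(z,Ux)\le\Delta_p(z,x)\}$ is closed and convex. In a Hilbert space, every nonexpansive mapping with a fixed point is relatively nonexpansive.

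**Definition 2.2** (cf. [3, 10]). A *procedure* is a sequence of rules. Given any list of previous answers, the next rule either selects a point at which $K$ or $L$ is evaluated, or stops and returns a point. The procedure must stop on every instance. Its rules are otherwise arbitrary and may depend on the spaces and on all $A_j,B_j$.

A *tower of height $k\ge1$* is a family of procedures with outputs $w_{n_1,\dots,n_k}$, where $n_i\in\mathbb N=\{1,2,\dots\}$. It *solves* an instance strongly, or weakly, if all the limits in

$$\lim_{n_k\to\infty}\cdots\lim_{n_1\to\infty}w_{n_1,\dots,n_k}$$

exist in that topology and the result lies in $\Gamma_m$.

In a *randomized tower*, all rules also depend on a common seed $\omega$ in a probability space $(\Omega,\mathbb P)$. They are jointly measurable in the seed and the answers, and each procedure stops for every seed.

Every iterative method with finitely many evaluations per step is a tower of height 1. This includes inertial, self-adaptive, viscosity and shrinking projection methods. A tower can be regarded as one of greater height by adding unused indices.

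In a metrizable space, $\boldsymbol\Sigma^0_1$ denotes the open sets, $\boldsymbol\Pi^0_k$ the complements of $\boldsymbol\Sigma^0_k$ sets, and $\boldsymbol\Sigma^0_{k+1}$ the countable unions of $\boldsymbol\Pi^0_k$ sets. A function into $\mathbb R^d$ is of *Baire class $k$* if it is a $k$-fold iterated pointwise limit of continuous functions. Let $T=\{0,1\}^{\mathbb N}$ be the Cantor space.

**Lemma 2.3** ([11, 22.4, 22.15, 22.16, 24.3, 24.10]). *Let $k\ge1$.*

*(i) There are disjoint $\boldsymbol\Sigma^0_{k+1}$ sets $T_0,T_1\subset T$ that have no disjoint $\boldsymbol\Pi^0_{k+1}$ supersets.*

*(ii) Some $\boldsymbol\Sigma^0_k$ subset of $T$ is not $\boldsymbol\Pi^0_k$.*

*(iii) A function from a separable metrizable space to $\mathbb R^d$ is of Baire class $k$ if and only if the preimage of every open set is $\boldsymbol\Sigma^0_{k+1}$.*

The next lemma handles deterministic and randomized towers together. It uses the standard computation of measures of sections of Borel sets.

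**Lemma 2.4.** *Let $T_0,T_1\subset T$. Let the real functions $\varphi_{n_1,\dots,n_k}(t,\omega)$ be measurable in $\omega$ and locally constant in $t$. Suppose that for each $t$ there is an event of probability greater than $2/3$ on which the iterated limit $\varphi(t,\omega)$ exists, and on which it equals $i$ if $t\in T_i$. Then $T_0$ and $T_1$ have disjoint $\boldsymbol\Pi^0_{k+1}$ supersets.*

*Proof.* Let $\mathcal S_0$ be the algebra of sets $Z\subset T\times\Omega$ whose sections $Z_t\subset\Omega$ are measurable and whose sections in $T$ are clopen. Let $\mathcal S_{j+1}$ consist of the countable unions of complements of members of $\mathcal S_j$. Each class is closed under finite unions and intersections, so these countable unions may be taken increasing. We claim that

$$\{t:\mathbb P(Z_t)>c\}\in\boldsymbol\Sigma^0_j\qquad(Z\in\mathcal S_j,\ j\ge1,\ c\in\mathbb R). \tag{2.3}$$

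For $Z\in\mathcal S_0$, the function $\mathbb P(Z_t)$ is continuous by dominated convergence. This gives (2.3) for $j=1$. If $Z$ is the increasing union of the complements of $Y^n\in\mathcal S_j$, then $\mathbb P(Z_t)>c$ exactly when $\mathbb P(Y^n_t)\le1-c-1/i$ for some $n,i$. This is the induction step.

Wherever $\lim_n\psi_n$ exists, we have

$$\{\lim_n\psi_n>c\}=\bigcup_{i,N}\Big(\bigcup_{n\ge N}\{\psi_n<c+1/i\}\Big)^{\mathsf c},$$

and symmetrically for the reverse inequality. Applying this $k$ times gives $Z^0,Z^1\in\mathcal S_{k+1}$ that agree with $\{\varphi<1\}$ and $\{\varphi>0\}$, respectively, wherever the iterated limit exists.

By (2.3), the sets $O_i=\{t:\mathbb P(Z^i_t)>1/3\}$ are $\boldsymbol\Sigma^0_{k+1}$. The hypothesis gives $O_0\cup O_1=T$ and $T_0\cap O_1=T_1\cap O_0=\emptyset$. The required supersets are $T\setminus O_1$ and $T\setminus O_0$. □

## 3. Main results

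Up to Remark 3.8, we assume the following.

- $E_1,E_2,E_3$ are $p$-uniformly convex and uniformly smooth, and $E_3\ne\{0\}$.
- $A_j:E_1\to E_3$ and $B_j:E_2\to E_3$ are bounded and linear.
- An *instance* is a pair of relatively nonexpansive mappings $K:E_1\to E_1$ and $L:E_2\to E_2$ for which $\Gamma_m\ne\emptyset$.

Give $E=E_1\times E_2$ the norm $(\|x\|^p+\|y\|^p)^{1/p}$. Then $U=K\times L$ is relatively nonexpansive.

**Algorithm 3.1.** Fix $w_0\in E$ and a bounded real sequence $\{\alpha_n\}$. For $k_1,\dots,k_m\in\mathbb N$, put

$$h_{m+1}=\Delta_p(\cdot,w_0),\qquad h_j=\tfrac1p\|G_j\cdot\|^p+\tfrac1{k_j}h_{j+1}\quad(j=m,\dots,1).$$

Starting from $v_0=v_1=\operatorname{argmin}_Eh_1$, compute for $n\ge1$

$$\begin{cases}u_n=J_q^*\big(J_pv_n+\alpha_n(J_pv_n-J_pv_{n-1})\big),\\ H_n=\{u:\Delta_p(u,Uu_n)\le\Delta_p(u,u_n)\},\\ H'_n=\{u:\langle\nabla h_1(v_n),u-v_n\rangle\ge0\},\\ v_{n+1}=\operatorname{argmin}_{H_n\cap H'_n}h_1.\end{cases}$$

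This is an outer approximation scheme in the sense of [7], with the inertial step of [18]. Each step evaluates $U$ once and minimizes a known function over two half-spaces. In Euclidean spaces, that subproblem takes finitely many arithmetic operations.

Each $h_j$ is nonnegative, continuous and differentiable. It is a convex function plus a positive multiple of $\Delta_p(\cdot,w_0)$, so (2.2) gives $c_j>0$ with

$$h_j(u)\ge h_j(v)+\langle\nabla h_j(v),u-v\rangle+c_j\|u-v\|^p. \tag{3.1}$$

In particular, $h_j$ has a unique minimizer on each nonempty closed convex set. Write $s_j=\operatorname{argmin}_{\Gamma_{j-1}}h_j$ for $1\le j\le m+1$.

**Lemma 3.2.** *Algorithm 3.1 is well defined, and $v_n\to s_1$.*

*Proof.* We have $F(U)\subset H_n$ and $H'_1=E$. If $F(U)\subset H'_n$, then $v_{n+1}$ exists, and its optimality condition gives $F(U)\subset H'_{n+1}$. Thus both $s_1$ and $v_{n+1}$ lie in $H'_n$ for every $n$. By (3.1),

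$$c_1\|s_1-v_n\|^p\le h_1(s_1)-h_1(v_n),\qquad c_1\|v_{n+1}-v_n\|^p\le h_1(v_{n+1})-h_1(v_n). \tag{3.2}$$

Hence $\{v_n\}$ is bounded, $h_1(v_n)$ increases to a finite limit, and $v_{n+1}-v_n\to0$. Uniform continuity of the duality mappings gives $u_n-v_n\to0$. Since $v_{n+1}\in H_n$, (2.2) yields

$$\tau\|v_{n+1}-Uu_n\|^p\le\Delta_p(v_{n+1},u_n)\to0.$$

So $u_n-Uu_n\to0$, and every weak cluster point of $\{v_n\}$ lies in $F(U)$. Weak lower semicontinuity gives $\lim h_1(v_n)\ge h_1(s_1)$. The first inequality in (3.2) finishes the proof. □

**Theorem 3.3.** *For every instance, Algorithm 3.1 satisfies*

$$\lim_{k_m\to\infty}\cdots\lim_{k_1\to\infty}\lim_{n\to\infty}v_n=\Pi_{\Gamma_m}w_0,$$

*with all limits in norm. Thus one tower of height $m+1$ solves all instances strongly.*

*Proof.* Since $s_{m+1}=\Pi_{\Gamma_m}w_0$, it suffices to show that $s_j\to s_{j+1}$ as $k_j\to\infty$, with $k_{j+1},\dots,k_m$ fixed. Put $f=\|G_j\cdot\|^p/p$. From $h_j(s_j)\le h_j(s_{j+1})$ and $f(s_{j+1})\le f(s_j)$, we get

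$$h_{j+1}(s_j)\le h_{j+1}(s_{j+1}),\qquad f(s_j)\le f(s_{j+1})+h_{j+1}(s_{j+1})/k_j.$$

So $s_j$ stays bounded, and each weak cluster point lies in $\Gamma_j$ and minimizes $h_{j+1}$ there. Thus $s_j\rightharpoonup s_{j+1}$. Finally, (3.1) gives

$$c_{j+1}\|s_j-s_{j+1}\|^p\le-\langle\nabla h_{j+1}(s_{j+1}),s_j-s_{j+1}\rangle\to0.\qquad\square$$

This proof also covers $m=0$ and any relatively nonexpansive $U$ on $E$, with $\Gamma_0=F(U)$. We now show that none of the limits can be removed.

**Definition 3.4.** A family $(D_t)_{t\in T}$ of nonempty subsets of $[0,1]^r$ has *class $n$* if there are convex Lipschitz functions $\ell_i:\mathbb R^r\to\mathbb R$ and $\boldsymbol\Sigma^0_n$ sets $O_i\subset T$, $i\in\mathbb N$, such that

$$D_t=\{x\in[0,1]^r:\ \ell_i(x)\le0\text{ for all }i\text{ with }t\in O_i\}.$$

**Lemma 3.5.** *Let $(D_t)$ have class $m+1$ in $[0,1]^r$. There is a family $(\widehat D_t)$ of class 1 in $[0,1]^{m+r}$ such that successive minimization of $x_1,\dots,x_m$ over $\widehat D_t$ leaves exactly $\{\sigma(t)\}\times D_t$, for some $\sigma(t)\in[0,1]^m$.*

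*Proof.* We lower the class from $n+1$ to $n$ by adding one coordinate in front. Repeating this $m$ times proves the lemma.

Let $(D_t)$ have class $n+1$. By splitting each $O_i$ and repeating the corresponding function, we may assume $O_i\in\boldsymbol\Pi^0_n$. Replace $\ell_i$ by a positive multiple of $\max\{\ell_i,0\}$, so that it is 1-Lipschitz and $0\le\ell_i\le1$ on the cube. For $N\subset\mathbb N$, define the convex Lipschitz function

$$\psi_N(x)=\sum_{i\in N}2^{-i}+\sum_{i\notin N}2^{-i}\ell_i(x).$$

Put $N(t)=\{i:t\notin O_i\}$ and

$$D'_t=\{(s,x)\in[0,1]^{1+r}:\psi_{N(t)}(x)\le s\}.$$

On the cube, $\psi_N$ takes values in $[0,1]$ and increases with $N$. Moreover, $\psi_{N(t)}$ is there the supremum of $\psi_N$ over the finite sets $N\subset N(t)$. Hence $D'_t$ is defined by the countably many constraints $\psi_N(x)-s\le0$, with $N$ finite, each imposed when

$$t\in\bigcap_{i\in N}(T\setminus O_i).$$

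These sets are $\boldsymbol\Sigma^0_n$, so $(D'_t)$ has class $n$.

The second sum in $\psi_{N(t)}$ is nonnegative, and its zero set in the cube is the nonempty set $D_t$. Therefore the minimum of $s$ on $D'_t$ is $\sum_{i\in N(t)}2^{-i}$, and it is attained precisely over $D_t$. □

A single exact evaluation at a fixed point could reveal infinitely many digits of $t$. We prevent this by placing the fixed points in a hyperplane that the method never finds, in the spirit of the resisting oracles of [14].

**Lemma 3.6.** *Let $(D_t)$ have class 1 in $[0,1]^r$, and let $\dim E_1\ge r+1$. Identify $\mathbb R^{r+1}$ with a subspace of $E_1$, and put $W=[0,1]^{r+1}$. There are relatively nonexpansive mappings $K_{t,\theta}:E_1\to W$, for $t\in T$ and $\theta\in[0,1]$, with the following properties.*

*(i) $F(K_{t,\theta})=D_t\times\{\theta\}$. In the Hilbert case, $K_{t,\theta}$ is firmly nonexpansive.*

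*(ii) For every tower, deterministic or randomized, there is a $\theta$ such that, outside one null set of seeds, every output on the instance $K=K_{t,\theta}$, $L\equiv0$ is locally constant in $t$.*

*Proof.* **Step 1: the mappings.** Open subsets of $T$ are countable unions of clopen sets, so the sets defining $(D_t)$ may be taken clopen. Enumerate the following functions on $\mathbb R^{r+1}$ as $\lambda_1,\lambda_2,\dots$:

- $\ell_i(x_1,\dots,x_r)-1/n$ for $i,n\in\mathbb N$, called *active* when $t\in O_i$;
- $x_{r+1}-c$ for rational $c$, active when $\theta<c$;
- $c-x_{r+1}$ for rational $c$, active when $\theta>c$.

Let $N(t,\theta)$ be the set of active indices. Active functions are strictly negative on $D_t\times\{\theta\}$, and at any other point of $W$ some active function is positive. Rescale by positive constants so that $\lambda_i$ is $2^{-i}$-Lipschitz and $|\lambda_i|\le2^{-i}$ on $W$. For $N\subset\mathbb N$, put

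$$g_N=\sup\big(\{0\}\cup\{\lambda_i:i\in N\}\big),\qquad K_Nx=\operatorname*{argmin}_{z\in W}\{g_N(z)+\Delta_p(z,x)\},$$

and let $K_{t,\theta}=K_{N(t,\theta)}$. The point $z=K_Nx$ is characterized by

$$\langle J_px-J_pz,u-z\rangle\le g_N(u)-g_N(z)\qquad(u\in W). \tag{3.3}$$

Hence $F(K_N)=\operatorname{argmin}_Wg_N$. For $z'=K_Nx'$, adding two such inequalities gives

$$\langle J_pz-J_pz',z-z'\rangle\le\langle J_px-J_px',z-z'\rangle.$$

So $K_N$ is continuous by (2.2), and it is firmly nonexpansive in the Hilbert case.

For $u\in F(K_N)$, (2.1) and (3.3) give $\Delta_p(u,K_Nx)\le\Delta_p(u,x)$. If $x_n\rightharpoonup x$ and $x_n-K_Nx_n\to0$, then $K_Nx_n\to x$ by compactness of $W$. Thus $x_n\to x$ and $K_Nx=x$. This proves relative nonexpansiveness and (i).

**Step 2: an evaluation depends on finitely many indices.** Let $N=N(t,\theta)$, and suppose that the last coordinate of $\Pi_Wx$ differs from $\theta$. We claim that there is an $M$ such that

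$$K_{N'}x=K_Nx\quad\text{whenever}\quad N'\cap[1,M]=N\cap[1,M]. \tag{3.4}$$

Put $z=K_Nx$, and suppose first that $g_N(z)=0$. Then $z\in D_t\times\{\theta\}$. For every $M$, the active functions of index at most $M$ are negative near $z$. Hence $0\le g_N(u)\le2^{-M}\|u-z\|$ near $z$, and all directional derivatives of $g_N$ at $z$ vanish. In (3.3), replace $u$ by $z+s(u-z)$, divide by $s$, and let $s\downarrow0$. We obtain $z=\Pi_Wx$, a contradiction.

Thus $g_N(z)>2^{-M}$ for some $M$. Near $z$ in $W$, indices above $M$ do not affect the supremum, so $g_{N'}=g_N$ there. A local minimizer of a convex function is global, and (3.4) follows.

**Step 3: the choice of $\theta$.** Take any procedure of the tower and any finite list of finite sets $N_1,\dots,N_i$, possibly the empty list. Answer its first $i$ queries to $K$ using $K_{N_1},\dots,K_{N_i}$, answer all queries to $L$ by 0, and record its next query to $K$. Record 0 if there is none.

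This defines countably many random points $X$, independently of $t$ and $\theta$. The last coordinate of each $\Pi_WX$ has at most countably many atoms. Choose $\theta$ different from all these atoms, and discard the null set on which one of these coordinates equals $\theta$.

Fix a remaining seed and any $t$. By induction, every query to $K_{t,\theta}$ in the actual run is a recorded point. Indeed, (3.4) applies at a recorded point and shows that the answer there agrees with that of $K_{N'}$ for a finite $N'$.

For fixed $\theta$, activity of each index is a clopen condition on $t$. So (3.4) also shows that each answer is unchanged when $t$ varies in a small neighbourhood. The run has finitely many queries, which proves (ii). □

**Theorem 3.7.** *Let $m\ge1$ and $\dim E_1\ge m+2$. There are rank-one operators $A_1,\dots,A_m$ such that the following hold for any $B_1,\dots,B_m$.*

*(i) No tower of height $m$ solves all instances weakly. No randomized tower of height $m$ solves each instance weakly with probability greater than $2/3$.*

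*(ii) If $m\ge2$, the same holds for height $m-1$ on the instances for which $\Gamma_m$ is a single point.*

*Both statements remain true if $L\equiv0$ and $K$ maps into a fixed finite-dimensional cube. In the Hilbert case, $K$ may also be required to be firmly nonexpansive.*

*Proof.* (i) Take $T_0,T_1$ from Lemma 2.3(i) with $k=m$, and put

$$D_t=\{0\}\ \ (t\in T_0),\qquad D_t=\{1\}\ \ (t\in T_1),\qquad D_t=[0,1]\ \ \text{otherwise}. \tag{3.5}$$

This family has class $m+1$. Lemma 3.5 gives a family $(\widehat D_t)$ of class 1 in $[0,1]^{m+1}$, to which we apply Lemma 3.6.

Extend the coordinates of $\mathbb R^{m+2}$ to functionals $\xi_j\in E_1^*$. Fix a unit vector $e\in E_3$, and put $A_jx=\xi_j(x)e$. For $K=K_{t,\theta}$ and $L\equiv0$, we have $\|G_j(x,y)\|=\xi_j(x)$ on $\Gamma_0$. By Lemma 3.5,

$$\Gamma_m=\big(\{\sigma(t)\}\times D_t\times\{\theta\}\big)\times\{0\}.$$

Suppose that a tower as in (i) exists, and choose $\theta$ by Lemma 3.6(ii). Apply $\xi_{m+1}$ to the first component of each output. The resulting functions satisfy the hypotheses of Lemma 2.4 with $k=m$; for a deterministic tower, take $\Omega$ to be one point. Hence $T_0,T_1$ have disjoint $\boldsymbol\Pi^0_{m+1}$ supersets, contrary to their choice.

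(ii) Take instead $T_0\in\boldsymbol\Sigma^0_m\setminus\boldsymbol\Pi^0_m$ and $T_1=T\setminus T_0$. The family (3.5) still has class $m+1$, and now $\Gamma_m$ is a single point. A tower of height $m-1$ would give disjoint $\boldsymbol\Pi^0_m$ supersets of $T_0$ and $T_1$. This would force $T_0\in\boldsymbol\Pi^0_m$. □

**Remark 3.8.**

(1) For $m=1$, no iterative method converges to a solution on all instances, already when $E_1=\mathbb R^3$. For $m\ge2$ and $\dim E_1\ge m+2$, part (ii) shows that no iterative method can even guarantee $\operatorname{dist}(w_n,\Gamma_m)\to0$.

(2) If the equations are known to be jointly consistent on $\Gamma_0$, one limit suffices for every $m$. In Algorithm 3.1, use $\Delta_p(\cdot,w_0)$ for $h_1$, and intersect $H_n$ with $\{u:\sum_j\langle J_pG_ju_n,G_ju\rangle\le0\}$. The proof of Lemma 3.2 then applies with $\Gamma_m$ in place of $F(U)$, because

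$$\sum_j\|G_ju_n\|^p\le\sum_j\langle J_pG_ju_n,G_j(u_n-v_{n+1})\rangle\to0.$$

We next determine the effect of the dimension, allowing general convex objectives. In Euclidean $\mathbb R^d$, $d\ge1$, let $\mathcal P$ be the set of tuples $a=(U,f_1,\dots,f_m)$ such that

- $U:\mathbb R^d\to[0,1]^d$ is nonexpansive;
- each $f_j:\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz, with $f_j(0)=0$.

With locally uniform convergence, $\mathcal P$ is compact and metrizable. The sets

$$\Gamma_0(a)=F(U),\qquad\Gamma_j(a)=\operatorname*{argmin}_{\Gamma_{j-1}(a)}f_j$$

are nonempty, compact and convex. Arbitrarily many of them can be distinct and have the same dimension. The next lemma shows that at most $d$ limits are nevertheless needed.

**Lemma 3.9.** *For each $w_0\in\mathbb R^d$, the map $a\mapsto P_{\Gamma_m(a)}w_0$ is of Baire class $\kappa=\min\{m+1,d\}$ on $\mathcal P$.*

*Proof.* Say that a topology on $\mathcal P$ has *order $k$* if it is separable and metrizable, it refines the original topology, and its open sets are $\boldsymbol\Sigma^0_{k+1}$ in the original topology. We use three standard facts.

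(a) Declaring countably many closed sets to be open turns a topology of order $k$ into one of order $k+1$. Metrizability follows by embedding into $\mathcal P\times\{0,1\}^{\mathbb N}$ through their indicator functions.

(b) Let $R$ have closed graph and nonempty values in the cube. The sets $\{a:R(a)\cap\overline B\ne\emptyset\}$, for rational balls $B$, are closed. Declaring them open makes $R$ lower semicontinuous, hence continuous in the Hausdorff metric.

(c) If $\Gamma_i$ is continuous, then $\Gamma_{i+1}$ has closed graph.

We prove the following by induction on $0\le k\le\kappa$. There are a topology of order $k$ and a finite clopen partition of $\mathcal P$ such that each piece has one of two types.

- **Type I.** $\Gamma_m$ is continuous on the piece.
- **Type II.** For some $j$ with $k\le j\le m$, the map $\Gamma_j$ has closed graph on the piece. There is also a map $\mathcal V$ with closed graph, whose values are nonempty sets of $(d-k)$-dimensional linear subspaces, such that $\Gamma_j(a)-\Gamma_j(a)\subset V$ for every $V\in\mathcal V(a)$.

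Subspaces are identified with their orthogonal projectors, so they range over a compact space. For $k=0$, take the single piece $\mathcal P$, with $j=0$ and $\mathcal V(a)=\{\mathbb R^d\}$.

Let $k<\kappa$, and let $X$ be a piece of type II. Put $R_j=\Gamma_j$ and, for $j\le i<m$,

$$R_{i+1}(a)=\{x\in R_i(a):\ x\text{ minimizes }f_{i+1}\text{ on }x+V\text{ for some }V\in\mathcal V(a)\}.$$

These maps have closed graphs, by compactness and because $V_n\to V$ implies $P_{V_n}v\to v$ for $v\in V$. Hence the sets $X_i=\{a\in X:R_i(a)\ne\emptyset\}$ are closed and decreasing, with $X_j=X$.

We have $R_i=\Gamma_i$ on $X_i$. Indeed, assume this for $i$, and let $x\in R_{i+1}(a)$ with corresponding subspace $V$. Since $\Gamma_i(a)\subset x+V$, we get $x\in\Gamma_{i+1}(a)$. Every other point of $\Gamma_{i+1}(a)$ lies in the same flat and has the same value of $f_{i+1}$, so it too belongs to $R_{i+1}(a)$.

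For all pieces of type II, declare open the sets $X_i$ and the sets given by (b) for $R_i|_{X_i}$. By (a), the new topology has order $k+1$. Pieces of type I keep their type, and $X_m$ has type I.

It remains to treat $X_i\setminus X_{i+1}$ for $j\le i<m$. There $\Gamma_i$ is continuous, so $\Gamma_{i+1}$ has closed graph by (c), and $i+1\ge k+1$. Let $\mathcal V'(a)$ consist of the subspaces $V\cap\nu^\perp$, where $V\in\mathcal V(a)$, $\nu\in V$ is a unit vector, and some $x\in\Gamma_{i+1}(a)$ satisfies

$$\begin{aligned}&\langle\nu,z-x\rangle\ge0&&\text{for all }z\in\Gamma_i(a),\\&f_{i+1}(x+v)\ge f_{i+1}(x)&&\text{for all }v\in V\text{ with }\langle\nu,v\rangle>0.\end{aligned} \tag{3.6}$$

Both conditions pass to limits, the first by continuity of $\Gamma_i$. The triples $(V,\nu,x)$ range over a compact set, and $P_{V\cap\nu^\perp}=P_V-\nu\nu^{\mathsf T}$. Thus $\mathcal V'$ has closed graph.

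For any $x\in\Gamma_{i+1}(a)$ and $V\in\mathcal V(a)$, consider

$$Y=\{z\in x+V:f_{i+1}(z)<f_{i+1}(x)\}.$$

This set is nonempty because $a\notin X_{i+1}$. It is convex, open in $x+V$, and disjoint from $\Gamma_i(a)$. By convexity of $f_{i+1}$, its closure contains $\Gamma_{i+1}(a)$. Separating $Y$ from $\Gamma_i(a)$ inside $x+V$ therefore gives a $\nu$ satisfying (3.6). So $\mathcal V'(a)\ne\emptyset$.

Conversely, (3.6) makes $\langle\nu,\cdot-x\rangle$ nonnegative on $\Gamma_i(a)$ and nonpositive on $\overline Y$. It thus vanishes on $\Gamma_{i+1}(a)$, and $\Gamma_{i+1}(a)-\Gamma_{i+1}(a)\subset V\cap\nu^\perp$. The piece has type II for $k+1$, which completes the induction.

For $k=m+1$, type II cannot occur. For $k=d$, it means that $\Gamma_j=\Gamma_m$ is single-valued with closed graph, hence continuous. So $\Gamma_m$, and with it $P_{\Gamma_m}w_0$, is continuous for a topology of order $\kappa$. Lemma 2.3(iii) applies. □

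In the next theorem, a query specifies a point and a tolerance $\varepsilon>0$. The answer gives the values of $U,f_1,\dots,f_m$ there to within $\varepsilon$. A tower must work for every admissible rule of answering.

**Theorem 3.10.** *With evaluations of prescribed accuracy, the least height of a tower solving all instances in $\mathcal P$ is*

$$\min\{m+1,d\}.$$

*Randomization with success probability greater than $2/3$ does not lower it.*

*Proof.* A continuous function on $\mathcal P$ can be approximated uniformly by procedures. Indeed, by compactness its value is determined to any given precision by sufficiently accurate readings at finitely many fixed points. One returns its value at any instance compatible with those readings. In the iterated limit from Lemma 3.9, approximate the function indexed by $(n_1,\dots,n_\kappa)$ to within $1/n_1$. This gives a tower of height $\kappa$.

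For the lower bound, let $k=\kappa-1\ge1$. Take the family $(\widehat D_t)$ from the proof of Theorem 3.7(i), with $k$ in place of $m$. Regard it as a family in $[0,1]^d$ by leaving the remaining coordinates free. Choose its defining sets $O_i$ clopen, and its defining functions with $0\le\ell_i\le1$ on the cube. Put

$$g_t=\sum_{i:\,t\in O_i}2^{-i}\ell_i,\qquad U_tx=\operatorname*{argmin}_{z\in[0,1]^d}\{g_t(z)+\tfrac12\|z-x\|^2\}.$$

Then $U_t$ is nonexpansive and $F(U_t)=\widehat D_t$. Let $f_j(x)=x_j$ for $j\le k$, and $f_j=0$ for $j>k$.

By strong convexity, truncating the series to $i\le M$ changes $U_tx$ by at most $2^{(1-M)/2}$. Answer each query using the least $M$ for which this bound meets the tolerance. All answers, and hence all outputs, are then locally constant in $t$. For a successful tower of height $k$, Lemma 2.4 applied to coordinate $k+1$ contradicts the choice of $T_0,T_1$. □

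## 4. Applications

In this section, all spaces are Hilbert spaces and $E_3\ne\{0\}$. The impossibility statements also cover randomized methods with success probability greater than $2/3$ on each instance.

### 4.1. Split equality problem with exact projections

Consider (1.3) with $\Gamma_0=S=C\times Q$, where procedures may evaluate $P_C$ and $P_Q$ exactly. This is the access assumed in (1.2).

**Theorem 4.1.** *Let $m\ge1$. One tower of height $m$ converges strongly to $P_{\Gamma_m}w_0$ whenever $\Gamma_m\ne\emptyset$. If $m\ge2$ and $\dim E_1\ge m+2$, then for suitable rank-one $A_j$ no tower of height $m-1$ solves all instances weakly, even for compact $C$ and $Q=\{0\}$.*

*Proof.* Choose $\rho>0$ with $\rho\|G_1\|^2\le1$. The mapping $P_S(I-\rho G_1^*G_1)$ is nonexpansive and has fixed point set $\Gamma_1$. Apply Theorem 3.3 to it and the remaining $m-1$ equations.

For the lower bound, use the construction in Theorem 3.7(i) for $m-1$ equations, so that $W=[0,1]^{m+1}$. With $g_N$ from Lemma 3.6, put

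$$C_N=\{(s,z):z\in W,\ g_N(z)\le s\le1\}\subset\mathbb R^{m+2}, \tag{4.1}$$

embedded isometrically in $E_1$. Let $A_j$ read the $j$th coordinate. For $N=N(t,\theta)$, the first minimization leaves $\{0\}\times\widehat D_t\times\{\theta\}$, and the other $m-1$ proceed as before.

It remains to check Step 2 of Lemma 3.6 for $P_{C_N}$. The answer depends only on the component $(s_0,x)$ of the query in $\mathbb R^{m+2}$. If $P_{C_N}(s_0,x)=(s,z)$, then $z$ minimizes

$$\|z-x\|^2+\operatorname{dist}(s_0,[g_N(z),1])^2$$

on $W$. If $g_N(z)=0$, the directional derivatives of the second term vanish at $z$. Then $z=P_Wx$, so the last coordinate of $P_Wx$ is $\theta$. Otherwise, $C_{N'}$ agrees with $C_N$ near $(s,z)$ whenever $N'$ agrees with $N$ on a long enough initial segment, and the projections coincide. Step 3 and Lemma 2.4 now apply unchanged. □

Censor, Mansour and Reem [6] compute a nearest pair of points in two disjoint intersections of convex sets, using projections onto the individual sets. Their convergence theorem covers compact strictly convex sets in Euclidean space. No method extends it to all compact convex sets.

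**Corollary 4.2.** *No iterative method using exact projections onto compact convex sets $C_1,C_2,Q\subset\mathbb R^4$ converges to a nearest pair for $C_1\cap C_2$ and $Q$ whenever these two sets are nonempty and disjoint.*

*Proof.* Take $C_1=C_{N(t,\theta)}$ from (4.1) with $m=2$. Put $C_2=\{0\}\times[0,1]^3$ and $Q=\{(0,-1)\}\times[0,1]^2$. The distance from $(0,z)\in C_1\cap C_2$ to $Q$ is $1+z_1$. So the first point of a nearest pair solves the corresponding instance of Theorem 4.1. □

### 4.2. Split equality variational inclusion and bilevel optimization

The split equality variational inclusion problem of [18] takes $C$ and $Q$ to be zero sets of maximal monotone operators.

**Theorem 4.3.** *(i) If $\Gamma_0$ is a product of two such zero sets, and procedures may evaluate resolvents with any positive parameters, Theorems 3.3 and 3.7 remain valid.*

*(ii) No iterative method converges to a solution of*

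$$\min\{x_1:\ x\in\operatorname{argmin}_{[0,1]^3}g\}$$

*for every convex 1-Lipschitz $g$ on $[0,1]^3$. This holds even if it can evaluate exactly the values, least-norm subgradients and all proximal mappings of $g$, extended by $+\infty$ outside the cube.*

*Proof.* Resolvents are nonexpansive and their fixed points are the zeros, so Theorem 3.3 applies.

The mapping $K_N$ of Lemma 3.6 is the resolvent of the subdifferential of $g_N$, extended by $+\infty$ outside $W$. Step 2 is unaffected if $g_N$ is multiplied by a positive parameter. At a point $x\in W$ whose last coordinate is not $\theta$, we have $g_N(x)>0$. So finitely many indices also determine $g_N$ near $x$, and hence its value and subdifferential at $x$. Step 3 therefore applies to all these queries. This gives (i), and the case $m=1$ gives (ii). □

## 5. Examples

**Example 5.1.** The obstruction for one equation can be seen in the plane. For $t=(t_n)\in T$, let $D_t$ consist of the points $(s,x)\in[0,1]^2$ satisfying

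$$s\ge1-2^{-n}+2^{-n-1}|x-t_n|$$

for $n=1$ and for every $n\ge2$ with $t_n\ne t_{n-1}$. This family has class 1. Each new constraint implies the earlier ones and tilts the lower edge the other way.

If $t$ is eventually equal to $i$, the minimum of $s$ is attained only at $x=i$. If $t$ changes infinitely often, then $D_t=\{1\}\times[0,1]$. The sequences ending in zeros and those ending in ones are both dense in $T$. So every selection of minimizers is nowhere continuous. By Baire's theorem, it cannot be a pointwise limit of continuous functions.

**Example 5.2.** The difficulty can be carried by a single real parameter, with the convex set known in advance. Identify $T$ with the ternary Cantor set, take $(\widehat D_t)$ from the proof of Theorem 3.7(i), and put

$$C=\operatorname{conv}\{(t,t^2,x):t\in T,\ x\in\widehat D_t\}\subset\mathbb R^{m+3}.$$

Families of class 1 have closed graphs, so $C$ is compact. By strict convexity of $t\mapsto t^2$, its section over $(t,t^2)$ is exactly $\widehat D_t$.

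Let $Q=\{(t,t^2)\}$. Give first priority to equating the first two coordinates with $y\in Q$, followed by the $m$ equations $x_1=0,\dots,x_m=0$. Every solution has $x_{m+1}=i$ for $t\in T_i$. By Lemma 2.4, no tower of height $m$ whose procedures each read finitely many digits of $t$ solves all these problems.

## 6. Conclusions

Under the assumptions of Section 3 and with $\dim E_1\ge m+2$, the split equality fixed point problem with $m$ priorities needs exactly $m+1$ nested limits in the worst case. Inertia, adaptive parameters, unlimited memory and randomization do not reduce this number. For the bounded class $\mathcal P$ in $\mathbb R^d$, with evaluations of prescribed accuracy, the number is $\min\{m+1,d\}$.

These results do not exclude a single convergent iteration under extra hypotheses such as consistency or error bounds. One case remains open: with exact evaluations on $\mathcal P$ and $2\le d\le m+1$, our bounds give either $d-1$ or $d$.
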